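# Collapsing triplets in a high-dimensional random landscape: Universal double wells and the complexity of coalescing minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a triplet of stationary points of the pure spherical $p$-spin landscape can shrink to a point. Below the threshold energy, and under the annealed measure, we prove that this happens around almost every index-1 saddle. The saddle separates two minima at distance $O(1)$, the barriers are $O(1/N)$, and the three points are spaced like the eigenvalues of a $3\times3$ GOE matrix. Around a saddle of any fixed index, the rescaled landscape converges to a random quartic polynomial whose law depends neither on $p$ nor on the energy. In an interval just below the threshold, we prove the same statements for a typical sample. We deduce that, below the threshold, the Morse bound on each mean Betti number of fixed positive degree is exponentially loose. We also compute the annealed complexity of coalescing pairs and triplets of local minima.

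---

Activated dynamics is usually pictured as a sequence of passages between local minima through saddles of index one. The pure spherical $p$-spin model allows this picture to be tested in detail. Its stationary points have been counted by energy and index [1–3], and the saddles surrounding a given minimum have been located [4,5]. Pacco, Rosso and Ros [6] computed the complexity of triplets of stationary points, and found regimes of accumulation and clustering. These local calculations start from a typical minimum, whose immediate neighborhood is empty, and keep all overlaps fixed below one.

Here we study the corner that they leave out. *Can the three overlaps of a triplet tend to one below the threshold, and what does the triplet then look like?* We obtain four results, for every $p\ge3$.

1. Under the annealed measure, all but an exponentially small fraction of the index-1 saddles below the threshold belong to a collapsed minimum–saddle–minimum triplet. We find its limit law, and the analogous law for every fixed index $k$.
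2. The same holds within a single sample, in an energy interval adjacent to the threshold.
3. For fixed $k\ge1$, the mean $k$-th Betti number of a sublevel set below the threshold is exponentially smaller than the mean number of index-$k$ saddles.
4. Collapsed triplets of *minima* have an explicit annealed complexity, strictly between those of index-1 and index-2 saddles.

Several ideas precede ours. Kent-Dobias [7, footnote 3] remarks that the two-point complexity cannot exclude small clusters at subextensive distance from a marginal minimum. TAP solutions of the Sherrington–Kirkpatrick model are argued in [8] to form minimum–saddle pairs. Random quartic potentials are the starting point of the soft potential model of glasses [9]. Gayet [10] obtained the growth rate of the mean number of components of the $p$-spin sublevel sets. To our knowledge, the limit laws, the bounds on higher Betti numbers and the triplet complexity are new.

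Sec. I recalls the model, and Sec. II defines the reduced potential of a saddle. Sec. III states the results, Sec. IV discusses their meaning for dynamics, and Sec. V concludes. The proofs are in the Appendices.

## I. The model and its saddles

Fix $p\ge3$. The energy $\mathcal E$ is the centered Gaussian field on the sphere $|\mathbf s|^2=N$ in $\mathbb R^N$ with covariance $\frac N2(\mathbf s\cdot\mathbf s'/N)^p$. Throughout, we fix an energy density $\epsilon<\epsilon_{\rm th}=-\sqrt{2(p-1)/p}$ and set
$$\mu_*=2\epsilon/\epsilon_{\rm th}>2,\qquad b=\sqrt{\mu_*^2/4-1}.$$

**Previous results.** Let $\mathcal N_k$ count the stationary points of index $k$ with energy at most $N\epsilon$. By [2], $N^{-1}\log\mathbb E\mathcal N_k\to\Sigma_k(\mu_*)$, where
$$\Sigma_k(\mu)=\tfrac12\log(p-1)-\frac{p-2}{4p}\mu^2-(k+1)\mathcal I(\mu),\qquad \mathcal I(\mu)=\int_2^\mu\sqrt{y^2/4-1}\,dy .$$
Each $\Sigma_k$ is strictly decreasing and is positive at $\mu=2$. The zero of $\Sigma_0$ gives the ground state energy $\epsilon_{\rm gs}$.

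**Annealed and quenched measures.** The annealed probability that a saddle has a property $\mathcal A$ is
$$\mathbb P_k(\mathcal A)=\frac{\mathbb E\,\#\{\text{saddles counted by }\mathcal N_k\text{ with property }\mathcal A\}}{\mathbb E\,\mathcal N_k}.$$
The quenched measure is the uniform measure on these saddles in one realization of $\mathcal E$.

## II. Local geometry: reduced potential and confinement

We work on the unit sphere, with
$$h(\sigma)=\frac{\mathcal E(\sqrt N\sigma)}{N\sqrt{p(p-1)/2}},\qquad \mu=-p\,h(\sigma).$$
The condition $\mathcal E\le N\epsilon$ becomes $\mu\ge\mu_*$.

At a stationary point $\sigma$, write the Hessian as $\mathcal H=D\oplus A$. The block $D$ acts on the *soft* space $V$, spanned by the $k$ lowest eigenvectors. The block $A$ acts on the remaining *stiff* tangent directions. Decompose tangent vectors accordingly as $y=x+w$, and define
$$\psi(y)=h\big(\sqrt{1-|y|^2}\,\sigma+y\big)-h(\sigma),\qquad \phi(x)=\min_{|w|\le\delta}\psi(x+w).$$
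We call $\phi$ the *reduced potential*, and write $\mathcal B_\delta=\{|x|\le\delta,\ |w|\le\delta\}$.

**Confinement.** A saddle of index $k$ is *$(\delta,c)$-confined* if:

- (i) $\psi\ge c$ on the boundary of $\mathcal B_\delta$;
- (ii) in $\mathcal B_\delta$, $\psi$ is strictly convex in $w$, with an interior minimum for each $x$;
- (iii) $\mathcal B_\delta$ contains no other stationary point of index $k$;
- (iv) when $k=1$, $\mathcal B_\delta$ contains exactly two other stationary points, which are minima and are the ends of the two descent paths from the saddle.

Condition (i) says that an extensive barrier surrounds the whole cluster.

## III. Results

### A. The landscape around a typical saddle

Define the random polynomial
$$\mathcal U(z)=\tfrac14|z|^4+\mathcal C(z)-\tfrac12z^\top Lz,\qquad z\in\mathbb R^k .$$
Here $\mathcal C$ is the centered Gaussian cubic form with covariance $\frac16(z\cdot z')^3$. The matrix $L$ is independent of $\mathcal C$, with density proportional to $\det L\;e^{-\operatorname{tr}L}$ on positive definite matrices.

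Identify $V$ with $\mathbb R^k$ by a uniformly random isometry, and set
$$\mathcal U_N(z)=(p-2)\,b^3N^2\,\phi\big(\ell z/\sqrt N\big),\qquad \ell=\frac1{b\sqrt{p-2}},\qquad \Delta=\frac{\sqrt{p(p-1)/2}}{(p-2)\,b^3}.$$
In the original variables, $z$ measures length in units of $\ell$, and $\mathcal U_N$ measures energy in units of $\Delta/N$.

**Theorem 1.** *Let $k\ge1$ and $\epsilon<\epsilon_{\rm th}$. For every sufficiently small $\delta>0$ there is $c>0$ such that, for large $N$, a saddle is $(\delta,c)$-confined with $\mathbb P_k$-probability at least $1-e^{-cN}$. Under $\mathbb P_k$, $\mathcal U_N$ converges in law to $\mathcal U$, in $C^2$ on compact sets.*

Confinement comes from a competition. The curvature of the sphere gives a positive quartic term, and the relaxation of the stiff modes gives a negative one. Their sum is $(p-2)b/4$, which is positive below the threshold and vanishes exactly at it.

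**Corollary (the triplet law).** *Let $k=1$, and let $\mathbf s_\pm$ be the minima on the two sides of the saddle $\mathbf s$. Under $\mathbb P_1$, jointly in law,*
$$|\mathbf s_\pm-\mathbf s|\to\ell z_\pm,\qquad N\,[\mathcal E(\mathbf s)-\mathcal E(\mathbf s_\pm)]\to\frac{\Delta}{12}\,z_\pm^3(z_\pm+2z_\mp).$$
*Here $z_-,z_+$ are the two eigenvalue spacings of a real symmetric $3\times3$ matrix with density proportional to $e^{-\operatorname{tr}M^2/2}$.*

In particular, the ratio of the two distances has the limiting density $\frac{27}8(r+r^2)(1+r+r^2)^{-5/2}$ known from level statistics [11].

### B. From annealed to quenched

**Theorem 2.** *For each $p\ge3$ and $k\ge1$ there is $\bar\epsilon<\epsilon_{\rm th}$ such that, for $\epsilon\in(\bar\epsilon,\epsilon_{\rm th})$:*

- *$\mathcal N_k/\mathbb E\mathcal N_k\to1$ in probability;*
- *with $\delta,c$ as in Theorem 1, the fraction of unconfined saddles is at most $e^{-cN/2}$ with probability tending to one;*
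- *the law of $\mathcal U_N$ under the quenched measure converges weakly, in probability, to that of $\mathcal U$.*

We do not obtain an explicit $\bar\epsilon$. Auffinger and Gold [12, Theorem 1.4] state the first item whenever $\Sigma_k(\mu_*)>0$, with a summary of a proof. We do not use their result.

### C. Topology of the sublevel sets

Let $\beta_k$ be the $k$-th Betti number of $\{\mathcal E\le N\epsilon\}$. Morse theory gives $\beta_k\le\mathcal N_k$. For $k=0$ this bound gives the correct growth rate of the mean [10]. For $k\ge1$ it does not.

**Theorem 3.** *For $k\ge1$ and $\epsilon<\epsilon_{\rm th}$ there is $c>0$, locally uniform in $\epsilon$, such that for large $N$*
$$e^{N\Sigma_{k+1}(\mu_*)-o(N)}\le\mathbb E\beta_k\le e^{N(\Sigma_k(\mu_*)-c)} .$$

Hence, at energies slightly above the zero of $\Sigma_k$, the $k$-th Betti number still vanishes with high probability.

### D. Coalescing minima

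Let $\mathcal M_m(d)$ count the local minima of energy at most $N\epsilon$ that have at least $m-1$ other local minima within distance $d\sqrt N$. Define
$$J(\mu)=\min_{0\le t\le\mu-2}\left\{\frac{\mathcal I(\mu)+\mathcal I(\mu-t)}2+\frac{p\,t^2}{24(p-2)}\right\}.\tag{1}$$
The derivative of the bracket is negative at $t=0$ and positive at $t=\mu-2$. The minimizer is therefore interior, and $\mathcal I/2<J<\mathcal I$.

**Theorem 4.** *For $\epsilon<\epsilon_{\rm th}$,*
$$\lim_{d\to0}\lim_{N\to\infty}\frac1N\log\mathbb E\mathcal M_m(d)=\begin{cases}\Sigma_1(\mu_*),&m=2,\\ \Sigma_1(\mu_*)-J(\mu_*),&m=3,\end{cases}$$
*where the inner limit may be read as either $\limsup$ or $\liminf$.*

For $p=3$ the minimization gives $J=\frac12\mathcal I+\frac14[b^2-\log(1+b^2)]$. The complexities then vanish at the following energies, with $\epsilon_{\rm th}\approx-1.1547$.

| Minima | Collapsed pairs | Collapsed triplets | Index-2 saddles |
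|---|---|---|---|
| $-1.1717$ | $-1.1688$ | $-1.1677$ | $-1.1669$ |

At any energy below the third value, Markov's inequality shows that a typical sample has no three minima within a small macroscopic distance.

## IV. Consequences for activated dynamics

**Most saddles are not exits.** Both descent paths from a confined saddle stay inside one small well. The index-1 saddles that join minima at a given macroscopic distance therefore have annealed complexity strictly below $\Sigma_1$. The barriers studied in [4,5] belong to this exceptional population. This is compatible with the empty neighborhood of a typical minimum, since $\Sigma_1<\Sigma_0$.

**Accumulation at equal energies.** Requiring a minimum to have one close companion costs $\mathcal I$ in complexity. Requiring a second costs only $J<\mathcal I$. This is a rare-event counterpart of the accumulation found in [6], and it needs no difference in energy density.

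## V. Conclusions

Under the annealed measure, a typical finite-index saddle below the threshold is a microscopic feature at the bottom of a single well. Its shape follows a law with no free parameters. Three questions remain open here: the full energy range of Theorem 2, a quenched version of the triplet complexity, and whether the lower bound in Theorem 3 gives the true exponent.

## Appendix A: The Hessian at a saddle

Constants $c,C$ do not depend on $N$. We use the abbreviations
$$\alpha=\frac{p-2}2,\quad \nu=\frac{2(p-3)}{3(p-2)},\quad \Omega(\mu)=\frac{\mu^2}4-\frac12-\mathcal I(\mu),\quad G(\mu)=\frac\mu2-\mathcal I'(\mu).$$
For $\mu\ge2$, $\Omega$ and $G=\Omega'$ are the logarithmic potential and the Stieltjes transform of the semicircle law on $[-2,2]$.

### 1. The Kac–Rice formula

Expanding the covariance around a fixed $\sigma$ gives
$$h\big(\sqrt{1-|y|^2}\,\sigma+y\big)=\sum_{j=0}^p(1-|y|^2)^{(p-j)/2}h_j(y).$$
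The $h_j$ are independent Gaussian forms with covariances $c_j(y\cdot y')^j/N$, where $c_j=\binom pj/(p(p-1))$. In particular $3c_3=\alpha$ and $4c_4=\alpha^2\nu$. We set $h_j=0$ for $j>p$. Also $h_2(y)=\frac12y^\top Wy$, where $W$ is a GOE matrix with off-diagonal variance $1/N$.

At a stationary point, $h_0=-\mu/p$, $h_1=0$ and $\mathcal H=W+\mu$. By the Kac–Rice formula [2,13], the mean number of stationary points with property $\mathcal A$ is $\int\mathbb M_\mu(\mathcal A)\,d\mu$, where
$$\mathbb M_\mu(\mathcal A)=K_N\,e^{-N(p-1)\mu^2/2p}\,\mathbb E\big[|\det(W+\mu)|\,1_{\mathcal A}\big],\qquad K_N=(e(p-1))^{N/2+o(N)} .$$
The expectation is over $W,h_3,\dots,h_p$. We use three standard facts.

- **(F1)** For Lipschitz $f$, $\operatorname{tr}f(W)$ is sub-Gaussian about its mean, with a constant independent of $N$. Its mean divided by $N$ converges to the semicircle average of $f$.
- **(F2)** The lowest eigenvalues $e_1\le\dots\le e_m$ of $W+\mu$ satisfy a large deviation principle with speed $N$ and rate $\sum_i\mathcal I(\mu-e_i)$, where $\mathcal I=+\infty$ below $2$ [14, Theorem 2.10].
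- **(F3)** For large $M$, $\mathbb P(\max_{j\ge2}\sup_{|y|=1}|h_j(y)|>M)\le e^{-cM^2N}$.

Apply (F1) to $\log\max(|x+\mu|,a)$ with $a$ small. Uniformly for $\mu$ in compact subsets of $(2,\infty)$, this gives
$$\mathbb M_\mu(\mathcal A)\le e^{N\Sigma_0(\mu)+o(N)}\,\mathbb P(\mathcal A)+e^{-N^{3/2}}.\tag{A1}$$
The matching lower bound, with the last term subtracted, holds if all $|e_i|$ are bounded away from zero on $\mathcal A$.

With (F2) we get $\mathbb M_\mu(\text{index }k)=e^{N\Sigma_k(\mu)+o(N)}$. Large values of $\mu$ have weight at most $e^{-c\mu^2N}$. Since $\Sigma_k$ decreases, $\mathbb P_k(\mu>\mu_*+\eta)$ is exponentially small for every $\eta>0$.

Let $\mathbb P_{k,\mu}$ be the normalized restriction of $\mathbb M_\mu$ to index $k$. Under it, $h_3,\dots,h_p$ keep their laws and are independent of $W$.

### 2. The soft eigenvalues

**Lemma 1.** *Let $a_0=(\mu_*-2)/2$ and $\eta>0$. Uniformly for $\mu$ near $\mu_*$, outside an event of exponentially small $\mathbb P_{k,\mu}$-probability,*
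$$\|D\|\le\eta,\qquad A\ge a_0,\qquad |N^{-1}\operatorname{tr}A^{-1}-G(\mu)|\le\eta .$$
*If $\mu\to\mu_*$ as $N\to\infty$, then $-NbD$, written in a uniformly random frame of $V$, converges in law to $L$.*

*Proof.* By (F2), the event $e_1<-\eta$ costs an additional rate $\mathcal I(\mu+\eta)-\mathcal I(\mu)$. The event $e_{k+1}<a_0$ costs an additional $\mathcal I(\mu-a_0)$. Both are positive. The trace estimate then follows from (F1).

Let $\lambda_i>0$ be the eigenvalues of $-D$. Given the spectrum of $A$, their density is proportional to
$$\prod_{i<j}|\lambda_i-\lambda_j|\ \prod_i\lambda_i\exp\Big[-\frac{N\mu\lambda_i}2-\frac{N\lambda_i^2}4+\operatorname{tr}\log(1+\lambda_iA^{-1})\Big].$$
We have $\mu_*/2-G(\mu_*)=b$. So, with probability tending to one, the exponent is at most $-N(b-o(1))\lambda_i$. For $\lambda_i=O(1/N)$ it equals $-Nb\lambda_i+o(1)$. Dominated convergence gives the eigenvalue density of $L$. ∎

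## Appendix B: The reduced potential

### 1. Eliminating the stiff modes

Substituting $W=\mathcal H-\mu$ gives
$$\psi(y)=\frac{\alpha\mu}4|y|^4-\frac{\alpha(\alpha-1)\mu}6|y|^6+O(|y|^8)+\tfrac12(1-|y|^2)^\alpha\,y^\top\mathcal Hy+\sum_{j\ge3}(1-|y|^2)^{(p-j)/2}h_j(y).\tag{B1}$$
Let $g(x)$ be the stiff component of $\nabla h_3(x)$.

**Lemma 2.** *Suppose that $|\mu|\le M$, that all $|h_j|\le M$ on the unit sphere, and that $A\ge a>0$. There are $\delta_0,C$ depending only on $p,k,M,a$ such that, for $\delta\le\delta_0$:*

- *$\partial_w^2\psi\ge a/2$ on $\mathcal B_\delta$, and the minimizer satisfies $|w(x)|\le C|x|^2\le\delta/2$;*
- *stationary points of $\psi$ in $\mathcal B_\delta$ correspond to those of $\phi$, with the same index;*
- *the derivatives of $\phi$ up to order seven are bounded by $C$.*

*Moreover $\phi(x)=\tfrac12x^\top Dx+h_3(x)+P_4(x)+O(|x|^5)$, where*
$$P_4(x)=\frac{\alpha\mu}4|x|^4-\frac\alpha2|x|^2\,x^\top Dx+h_4(x)-\tfrac12g(x)^\top A^{-1}g(x).\tag{B2}$$

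*Proof.* By polarization, the derivatives of $\psi$ of any fixed order are bounded as multilinear forms on $|y|\le1/2$, independently of $N$. This gives the convexity for small $\delta$.

Since $\mathcal H$ is block diagonal, $\partial_w\psi(x)=g(x)+O(|x|^3)$. Strong convexity then gives $|w(x)|\le C|x|^2$. Differentiating $\partial_w\psi(x+w(x))=0$ bounds the derivatives of $w$ and $\phi$. It also gives $w(x)=-A^{-1}g(x)+O(|x|^3)$, and substitution in (B1) yields (B2).

At a stationary point, the Hessian of $\phi$ is the Schur complement of the positive block $\partial_w^2\psi$. The indices therefore agree. ∎

### 2. Proof of Theorem 1 and of the Corollary

Given $W$ and a unit vector $x\in V$, the vector $g(x)$ has independent $\mathcal N(0,\alpha/N)$ entries. Bernstein's inequality and Lemma 1 show that $g(x)^\top A^{-1}g(x)$ concentrates exponentially around $\alpha G(\mu)$. The variables $h_3(x)$ and $h_4(x)$ are centered Gaussians with variance $O(1/N)$.

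A quartic polynomial on $V$ is controlled by finitely many of its values. Hence, for every $\eta>0$ and uniformly for $\mu$ close enough to $\mu_*$,
$$\|D\|\le\eta,\qquad\sup_{x\in V,\,|x|=1}\big(|h_3(x)|+|P_4(x)-\kappa|\big)\le\eta,\qquad \kappa=\frac{\alpha b}2>0,\tag{B3}$$
outside an event of exponentially small $\mathbb P_{k,\mu}$-probability. By (F3) and Lemma 1, the same is true of the hypotheses of Lemma 2, with $a=a_0$ and $M$ large.

**Confinement.** Take $\delta$ small, and then $\eta$ much smaller than $\kappa\delta^2$ and $a_0$. Property (ii) is part of Lemma 2.

On $|x|=\delta$ we have $\psi\ge\phi\ge\kappa\delta^4/2$. On $|w|=\delta$, convexity gives
$$\psi\ge\phi(x)+a_0\delta^2/16\ge(a_0/16-2\eta)\delta^2 .$$
This proves (i).

For a unit vector $x\in V$, let $f(s)=\phi(sx)$ on $[-\delta,\delta]$. Then $f''''>0$, so $f'$ has at most three zeros counted with multiplicity. Also $f'(0)=0$, $f''(0)<0$ and $f'(-\delta)<0<f'(\delta)$. There are thus exactly three zeros, and $f''>0$ at the outer two. No other stationary point of $\phi$ can therefore have index $k$, which is (iii).

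For $k=1$, the outer zeros give two minima. The descent paths leave the saddle on opposite sides of $\{x=0\}$, and $\psi<0$ along them. They can cross neither this hyperplane, where $\psi\ge0$, nor the boundary of $\mathcal B_\delta$. Each converges to the minimum on its side, which is (iv).

**The limit.** Since $\eta$ is arbitrary in (B3), rescaling gives
$$\mathcal U_N(z)=\tfrac12z^\top(NbD)z+\sqrt{\tfrac N{p-2}}\;h_3(z)+\tfrac14|z|^4+o(1)\tag{B4}$$
in probability, in $C^2$ on compact sets. The cubic term has the law of $\mathcal C$ and is independent of the quadratic term. Lemma 1 completes the proof, both under $\mathbb P_k$ and under $\mathbb P_{k,\mu}$ with $\mu\to\mu_*$. ∎

**The triplet law.** For $k=1$, write $\mathcal U'(z)=z(z+z_-)(z-z_+)$. Then $L=z_-z_+$ and $3\,\mathcal C(1)=z_--z_+$. The density $Le^{-L}e^{-3\mathcal C(1)^2}$ becomes, up to a constant,
$$z_-z_+(z_-+z_+)\exp\big[-\tfrac13(z_-^2+z_-z_++z_+^2)\big].$$
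For three points $x_i$ with these spacings and mean $\bar x$, this equals
$$\prod_{i<j}|x_i-x_j|\;e^{-\frac12\sum_i(x_i-\bar x)^2},$$
the GOE spacing density. Simple zeros are stable under (B4), and the stiff displacement $w=O(|x|^2)$ is negligible. Integrating $\mathcal U'$ gives the barriers. ∎

### 3. Proof of Theorem 3

**Upper bound.** Almost surely $h$ is a Morse function. Let $t$ be a critical value and $\mathcal Y$ a component of $\{h\le t\}$. On reaching level $t$, the contribution of $\mathcal Y$ to the $k$-th Betti number increases by at most the number of its index-$k$ saddles at that level.

Suppose that one of these saddles is confined. By (i), $\mathcal Y\subset\mathcal B_\delta$. By (ii), $\mathcal Y$ deformation retracts onto the graph of $w(x)$ over a component of $\{\phi\le0\}$. That component is a compact semialgebraic subset of $\mathbb R^k$, so its $k$-th homology vanishes. There is then no increase.

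Thus $\beta_k$ is at most the number of unconfined index-$k$ saddles, and Theorem 1 applies. Its estimates are uniform for $\mu$ near $\mu_*$, which gives the local uniformity of $c$.

**Lower bound.** Put $h_*=-\mu_*/p$. Consider the saddles of index $k+1$ that satisfy three conditions:

- $0<h(\sigma)-h_*\le N^{-3}$;
- they are confined at both scales $\delta$ and $\delta/4$;
- $\mathcal U_N<-1$ on the unit sphere of $\mathbb R^{k+1}$.

The last condition has positive limiting probability, because $L$ can be arbitrarily large. The mean number of these saddles is therefore $e^{N\Sigma_{k+1}(\mu_*)+o(N)}$.

By (iii) at scale $\delta$, their boxes $\mathcal B_{\delta/4}$ are disjoint. By (i) and (ii), each box meets $\{h\le h_*\}$ in a union of components, homotopy equivalent to $\{\phi\le h_*-h(\sigma)\}$. This subset of $\mathbb R^{k+1}$ contains a sphere around the origin, on which $\phi\le-cN^{-2}$. It does not contain the origin. Each box therefore contributes at least one to $\beta_k$. ∎

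## Appendix C: Proof of Theorem 4

We now apply Lemma 2 at a minimum, with $V=\mathbb Rv$ spanned by the lowest eigenvector. In the eigenbasis, the components of $g=g(v)$ are $\sqrt{\alpha/N}\,\gamma_j$, with $\gamma_j$ independent standard Gaussians. Set
$$Q=\frac1N\sum_{j\ge2}\frac{\gamma_j^2}{e_j},\qquad X=-\frac2\alpha h_4(v)\sim\mathcal N(0,\nu/N).$$
Then (B2) reads
$$P_4(v)=\frac\alpha2\Big(\frac\mu2-e_1-Q-X\Big).\tag{C1}$$
We also define
$$\mathcal R(s)=\frac{s\mu}4-\frac{\nu s^2}8+\frac{\Omega(\mu-s)-\Omega(\mu)}2=\frac{\mathcal I(\mu)-\mathcal I(\mu-s)}2+\frac{(1-\nu)s^2}8 .$$
Since $1-\nu=p/(3(p-2))$, definition (1) says that $J=\min_s[\mathcal I(\mu-s)+\mathcal R(s)]$.

### 1. Pairs

For upper bounds we may assume that $\mu$ and all $h_j$ are bounded by a large $M$, by (F3). A second stationary point at $|y|\le d$ gives $0=\mathcal Hy+O(|y|^2)$, so $e_1\le Cd$. By (A1) and (F2), the exponent at given $\mu$ is at most $\Sigma_0(\mu)-\mathcal I(\mu-Cd)$. This tends to $\Sigma_1(\mu)\le\Sigma_1(\mu_*)$ as $d\to0$.

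For the lower bound, take the index-1 saddles confined at scales $\delta$ and $\delta/4$, with $\delta<d$. Their small boxes are disjoint, and each contains a pair of minima.

### 2. Triplets: upper bound

Fix a small $a>0$. Minima with $e_2\le a$ have exponent at most $\Sigma_0(\mu)-2\mathcal I(\mu-a)$. As $a\to0$ this tends to $\Sigma_2<\Sigma_1-J$.

If $e_2>a$, Lemma 2 applies. Three minima within distance $d$ force five zeros of $\phi'$ in $[-d,d]$, and hence a zero of $\phi''''$. So $|P_4(v)|\le Cd$. Together with $e_1\le Cd$, Eq. (C1) gives $Q+X\ge\mu/2-Cd$.

Let $0<\zeta<a$ and $0\le s\le\min(e_2,\mu-2)-\zeta$. Given $W$, Chernoff's inequality bounds the probability of the last event by
$$e^{-Ns(\mu/2-Cd)/2}\,\det(1-sA^{-1})^{-1/2}\,e^{N\nu s^2/8}.$$
By (F1), this is $e^{-N[\mathcal R(s)-O(d)+o(1)]}$ outside a superexponentially unlikely event.

Split the range of $e_2$ into intervals of length $\zeta$, and take the largest allowed $s$ on each. Apply (A1) and (F2) to $(e_1,e_2)$. Letting $N\to\infty$, then $d\to0$ and $\zeta\to0$, the exponent is at most
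$$\Sigma_0(\mu)-\mathcal I(\mu)-\min_s[\mathcal I(\mu-s)+\mathcal R(s)]=\Sigma_1(\mu)-J(\mu).$$
The function $J$ is convex and nonnegative, and $J(2)=0$, so it is nondecreasing. The maximum over $\mu\ge\mu_*$ is therefore at $\mu_*$.

### 3. Triplets: lower bound

Take $\mu\in[\mu_*,\mu_*+1/N]$, and let $t$ be the minimizer in (1) at $\mu_*$. Up to $o(1)$, its stationarity condition reads
$$G(\mu-t)=\frac\mu2-\frac{(2-\nu)t}2.\tag{C2}$$
Put
$$\theta=\alpha^2\Big(\frac{b^2}t-\frac{\mu_*}{12}\Big).$$
Since $t<\mu_*-2$, we have $b^2/t>(\mu_*+2)/4$, so $\theta>0$.

**The change of measure.** Fix a small $d$. Restrict $W$ to have an asymptotically semicircular spectrum, bounded norm, and
$$e_1=2\theta d^4+o(1),\qquad e_2=t+o(1),\qquad e_3\ge\mu-2-o(1).$$
If the errors vanish slowly enough, this event has weight
$$\exp N[\Sigma_1(\mu_*)-\mathcal I(\mu_*-t)+O(d^4)+o(1)].$$

Given such a $W$, change the law of $(\gamma,X)$ as follows:

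- give $\gamma_j$ variance $e_j/(e_j-t)$ for $j\ge3$;
- shift $X$ by $\nu t/2$;
- shift $\gamma_2$ by $\sqrt{N\omega}$, where $\omega=(1-\nu)t^2+4t\theta d^2/\alpha$.

By (C2), the relative entropy divided by $N$ tends to
$$\frac\omega2+\frac{\nu t^2}8+\frac{tG(\mu-t)+\Omega(\mu-t)-\Omega(\mu)}2=\mathcal R(t)+O(d^2).$$
By the entropy inequality, it suffices to show that three close minima exist with probability tending to one under the new law.

Under that law, Lemma 2 holds with high probability, with constants independent of $d$. Let $u=-A^{-1}g$. The law of large numbers and (C2) give
$$Q+X\to\frac\omega t+G(\mu-t)+\frac{\nu t}2=\frac\mu2+\frac{4\theta d^2}\alpha,$$
$$\frac{|u|^2}\alpha\to\frac\omega{t^2}+\frac{G(\mu-t)-G(\mu)}t=\frac bt-\frac\nu2+O(d^2).$$
In particular, $P_4(v)\to-2\theta d^2+O(d^4)$.

**The sixth order.** For scalar $x$, we have $\partial_w\psi(xv+x^2u)=x^3\Gamma+O(x^4)$, where $\Gamma$ is the stiff part of $\nabla^2h_3(v)u+\nabla h_4(v)$. Hence
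$$\phi(xv)=\psi(xv+x^2u)-\tfrac12x^6\,\Gamma^\top A^{-1}\Gamma+O(|x|^7).$$

Condition on $W$, $g$ and $X$. All other coefficients of the $h_j$, $j\ge3$, retain their centered Gaussian laws. Their contributions to the Taylor coefficients of $\psi(xv+x^2u)$ are $O(N^{-1/2})$. In particular, the coefficients of $x^3$ and $x^5$ tend to zero.

The vector $\Gamma$ is centered Gaussian, with covariance
$$N^{-1}\big[(2\alpha|u|^2+\alpha^2\nu)\,\mathrm{Id}+2\alpha uu^\top\big].$$
Therefore $\Gamma^\top A^{-1}\Gamma=(2\alpha|u|^2+\alpha^2\nu)G(\mu)+o(1)$.

By (B1), the coefficient of $x^6$ in $\psi(xv+x^2u)$ is, up to $O(d^4)+o(1)$,
$$\frac{\alpha\mu}2|u|^2-\frac{\alpha(\alpha-1)\mu}6-\frac\alpha2u^\top Au-\Big(\alpha-\frac12\Big)g\cdot u-(\alpha-1)h_4(v).$$
Since $u^\top Au=-g\cdot u=\alpha Q$, the last three terms sum to $\frac12\alpha(\alpha-1)(Q+X)$.

Now use $\alpha-1=\alpha(3\nu-1)$ and $\mu/2-G(\mu)\to b$. The coefficient of $x^6$ in $\phi$ becomes
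$$\alpha b|u|^2+\alpha^2\Big(\frac{b\nu}2-\frac\mu{12}\Big)+O(d^2)+o(1)=\theta+O(d^2)+o(1).$$
Collecting all orders, uniformly for $|z|\le2$,
$$d^{-6}\phi(dz\,v)=\theta z^2(z^2-1)^2+O(d)+o(1).$$
For small $d$ there are thus two further minima, near $z=\pm1$. So $\mathbb E\mathcal M_3(3d)$ has exponent at least $\Sigma_1(\mu_*)-J(\mu_*)-O(d^2)$. ∎

## Appendix D: Proof of Theorem 2

Assume $\mu_*<3$ and $\Sigma_k(\mu_*)>0$. Let $\varphi$ be an $O(k)$-invariant Lipschitz function with values in $[0,1]$. Let $Z_\varphi$ be the sum of $\varphi(ND,\sqrt Nh_3|_V)$ over the index-$k$ saddles with
$$\mu\in[\mu_*,\mu_*+\eta_N],\qquad\|D\|\le1,\qquad A\ge a_0 .$$
If $\eta_N\to0$ slowly, then $\mathbb EZ_1\sim\mathbb E\mathcal N_k$. We prove that, for $\mu_*$ close to $2$,
$$\mathbb EZ_\varphi^2\le(\mathbb EZ_\varphi)^2+o\big((\mathbb EZ_1)^2\big).\tag{D1}$$
Theorem 2 then follows from Chebyshev's inequality, Theorem 1 and (B4), with Markov's inequality for the exceptional saddles.

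### 1. Counting saddles together with their soft spaces

Write $h(\sigma)=\langle T,\sigma^p\rangle/\sqrt{Np(p-1)}$, where $T$ is a standard Gaussian symmetric tensor. Products of vectors denote symmetrized tensor products.

For a pair $F=(\sigma,V)$, let $\Pi=\mathbb R\sigma\oplus V$. Let $\mathcal L_F$ be the span of the tensors $\sigma^{p-2}\pi y$, with $\pi\in\Pi$ and $y\in\mathbb R^N$. Let $\mathcal L_F^0$ be the subspace where $y\in\Pi$. The projection $\xi_F$ of $T$ on $\mathcal L_F$ encodes $\mu$, the gradient and $\mathcal H|_V$.

A counted saddle gives a zero of the map
$$F\mapsto(\nabla h(\sigma),\ P_{\Pi^\perp}\mathcal H|_V).$$
At such a zero, $\xi_F=\bar\xi(\mu,D)\in\mathcal L_F^0$, with $|\bar\xi|\le C\sqrt N$. The differential is block triangular, with diagonal blocks $\mathcal H$ and $S\mapsto AS-SD$. On $A\ge a_0$, its Jacobian is therefore
$$|\det D|\,e^{\operatorname{tr}f(A)},\qquad f(x)=\sum_{i=0}^k\log\big(\max(x,a_0)+\lambda_i\big),\quad\lambda_0=0 .$$

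Freeze $(F,\mu,D)$, let $A=W|_{\Pi^\perp}+\mu$, and put
$$Y=\varphi\,e^{\operatorname{tr}f(A)}\big/\,\mathbb Ee^{\operatorname{tr}f(A)} .$$
This variable is independent of $\xi_F$. By (F1) it is bounded in every $L^q$, so omitting the constraint $A\ge a_0$ changes its mean by $o(1)$. The Kac–Rice formula on the manifold of pairs $F$ gives
$$\mathbb EZ_\varphi=\int(\mathbb EY+o(1))\,dm .$$
Here $m$ is a rotation-invariant measure on $(F,\mu,D)$, with total mass $(1+o(1))\mathbb EZ_1$.

For two pairs $F,F'$, let $R=\|P_\Pi P_{\Pi'}\|$. For small $\rho$, those with $R\le\rho$ contribute to $\mathbb EZ_\varphi^2$ at most
$$\iint_{R\le\rho}\chi\;\mathbb E[YY'\mid\xi_F=\bar\xi,\ \xi_{F'}=\bar\xi']\;dm\,dm'.\tag{D2}$$
The factor $\chi$ is the joint density of $(\xi_F,\xi_{F'})$ at $(\bar\xi,\bar\xi')$, divided by the product of its marginals.

### 2. Nearly orthogonal pairs

**The density.** Summing over pairings of the factors gives, for unit $\pi\in\Pi$ and $\pi'\in\Pi'$,
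$$\langle\sigma^{p-2}\pi y,\ \sigma'^{p-2}\pi'y'\rangle=O(R^{p-1})\,y\cdot y'+O(R^{p-2})\,|P_{\Pi'}y|\,|P_\Pi y'|,$$
where the second term is a form of bounded rank. The cross-covariance $K$ of $\xi_F$ and $\xi_{F'}$ thus satisfies
$$\|K\|\le CR,\qquad\|K\|_{\rm HS}^2\le C(R^2+NR^4),$$
$$|K\bar\xi'|+|K^\top\bar\xi|\le C\sqrt NR^2,\qquad|\bar\xi^\top K\bar\xi'|\le CNR^3 .$$

Write the joint covariance as $1+\mathcal K$, which is invertible for small $\rho$. The identity $(1+\mathcal K)^{-1}=1-\mathcal K+\mathcal K(1+\mathcal K)^{-1}\mathcal K$ gives
$$|\log\chi|\le C(R^2+NR^3),$$
with $C$ depending only on $p,k$.

For independent uniform $F,F'$, we have $\mathbb P(R>r)\le Ce^{-cNr^2}$. We can therefore fix $\rho=\rho(p,k)$ such that $\chi1_{R\le\rho}$ is uniformly integrable. Moreover $\chi\to1$ when $R=O(N^{-1/2})$.

**The conditioning.** The conditioned tensor has the law of $T+\Theta+\Theta'$, where
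$$(\Theta,\Theta')=(1+\mathcal K)^{-1}(\bar\xi-\xi_F,\ \bar\xi'-\xi_{F'})\in\mathcal L_F\times\mathcal L_{F'} .$$
The term $\Theta$ affects neither $A$ nor $h_3|_V$. The term $\Theta'$ is Gaussian, with bounded covariance and mean $\bar\xi'+O(\sqrt NR^2)$. It is a sum of $k+1$ tensors $\sigma'^{p-2}\pi_j'y_j$, where in $L^2$
$$|y_j|=O(\sqrt N),\qquad|P_\Pi y_j|=O(1+\sqrt NR).$$

Contracting with $\sigma^{p-2}$ shows that $\Theta'$ changes $A$ by a matrix of bounded rank, with norm $O(R+N^{-1/2})$ in $L^2$. It changes $\sqrt Nh_3|_V$ by $O(\sqrt NR^2)$.

Conditioning reduces covariances, so the sub-Gaussian bound (F1) persists. The conditional expectation in (D2) is therefore bounded. For $R=O(N^{-1/2})$, it equals $\mathbb E[YY']+o(1)$.

**Decorrelation.** We use the Gaussian covariance identity
$$\operatorname{Cov}(Y,Y')=\int_0^1\mathbb E\langle\nabla Y(T),\nabla Y'(T_s)\rangle\,ds,$$
where $T_s$ is a copy of $T$ with correlation $s$. Up to factors bounded in every $L^q$, $\nabla Y$ is the sum of $N^{-1/2}\sigma^{p-2}f'(A)$ and a bounded tensor supported on $\Pi$. Since $\|f'(A)\|$ is bounded, summing over pairings gives $\operatorname{Cov}(Y,Y')=O(R+N^{-1/2})$.

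These three estimates show that (D2) is at most $(\mathbb EZ_\varphi)^2+o((\mathbb EZ_1)^2)$.

### 3. The remaining pairs

Let $R>\rho$ and $r=\sigma\cdot\sigma'$. Pairs with $r=\pm1$ contribute at most $2\mathbb EZ_1$. We split the others at a small $r_0<\rho/2$, chosen below.

**Overlap at least $r_0$.** Subag [3, Theorem 5, Lemmas 6 and 7] bounds the exponent of the mean number of pairs of stationary points at overlap $r$ and energy $\epsilon$. His bound $\Psi(r,\epsilon)$ extends continuously to $r\in[-1,1]$. For $\epsilon\in[\epsilon_{\rm gs},\epsilon_{\rm th}]$, its unique maximum is $\Psi(0,\epsilon)=2\Sigma_0$.

The difference $\Psi(r,\epsilon)-\Psi(0,\epsilon)$ is affine in $\epsilon^2$, so the gap is uniform on this interval. Pairs with $r_0\le|r|<1$ thus contribute at most $e^{N(2\Sigma_0-c_1)+o(N)}$, with $c_1=c_1(p,r_0)>0$.

**Overlap below $r_0$.** Since $R>\rho$, there are unit vectors $v\in V$ and $v'\in V'$ with
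$$v^\top Wv\le-2,\qquad v'^\top W'v'\le-2,\qquad\max(|v\cdot\sigma'|,|v'\cdot\sigma|,|v\cdot v'|)\ge\rho/2.\tag{D3}$$
Apply the estimates of the previous subsection with $k=0$, bounding the determinants as in (A1). By Cauchy–Schwarz, these pairs contribute at most $e^{2N\Sigma_0+o(N)}P^{1/2}$. Here $P$ is the largest probability that some unit tangent vectors satisfy (D3), given the two energies and vanishing gradients. This conditioning changes $W$ and $W'$ by $O(r_0)+o(1)$ in mean operator norm.

Fix $0<\tau<\rho/2$. The Sudakov–Fernique inequality compares $-v^\top Wv$ with $2N^{-1/2}\gamma\cdot v$, where $\gamma$ is a standard Gaussian vector. Under the conditioned law it gives
$$\mathbb E\sup_{|v\cdot\sigma'|\ge\tau}(-v^\top Wv)\le2\sqrt{1-\tau^2}+Cr_0+o(1),$$
and likewise for $W'$.

If instead $|v\cdot\sigma'|$ and $|v'\cdot\sigma|$ are both below $\tau$, then (D3) forces $|v\cdot v'|\ge\rho/2$. The blocks of $W$ and $W'$ on $\{\sigma,\sigma'\}^\perp$ have correlation $r^{p-2}$. We may thus replace $W,W'$ by independent GOE matrices, at a cost $O(\tau+r_0)$. The same comparison, written in terms of $v\pm v'$, gives on this set
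$$\mathbb E\sup(-v^\top Wv-v'^\top W'v')\le2\sqrt{1+\rho/2}+2\sqrt{1-\rho/2}+C(\tau+r_0)+o(1).$$

Choose $\tau$, and then $r_0$, so that these two bounds are strictly below $2$ and $4$ respectively. The suprema are $O(N^{-1/2})$-Lipschitz functions of $T$. Gaussian concentration gives $P\le e^{-c_2N}$, with $c_2=c_2(p,k)>0$.

Finally, $(\mathbb EZ_1)^2=e^{N(2\Sigma_0(\mu_*)-2k\mathcal I(\mu_*))+o(N)}$. All pairs with $R>\rho$ are negligible once $2k\mathcal I(\mu_*)<\min(c_1,c_2/2)$. This holds for $\mu_*$ close to $2$, and proves (D1). ∎
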